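# Feasibility Tests Multiply the Batch Complexity of Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained best arm identification, each arm has a performance test and $N$ feasibility tests, which are sampled separately. Such experiments are usually run in batches. We determine how many batches are needed to stay within a factor $\rho$ of the sequential sample complexity, for $\rho$ at least polylogarithmic.

On problems of size $n$ without constraints, the answer is known to be $\Theta(\log n/\log\rho)$. We prove that it is $\Theta((\log n/\log\rho)^2)$ with one constraint and $\Theta((\log n/\log\rho)^3)$ with many. For one constraint we also find the optimal sample overhead for each number $r$ of batches, up to logarithmic and $\mathrm{poly}(r)$ factors. With many arms and minimum gap $\Delta$, it equals $\Delta^{-2\alpha_r}$ for an explicit sequence $\alpha_r=1,1,\frac23,\frac47,\dots$ asymptotic to $1/\sqrt r$. The unconstrained exponent has order $1/r$. One algorithm, which divides each batch harmonically among arms and among tests, attains all the upper bounds.

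## 1 INTRODUCTION

Best arm identification (BAI) asks for the arm of largest mean, with error probability at most $\delta$ and as few samples as possible. Cai and Kandasamy (2025) introduced a constrained version in which the answer must also pass $N$ feasibility tests, and each sample comes from one test of one arm. Their motivating example is a drug whose potency, toxicity and solubility are measured by different assays.

Their algorithm revises its plan after every few samples, whereas assays are run in parallel and their results arrive together. The duration of a study is then governed by its number of batches. Without constraints, successive elimination is nearly sample-optimal with logarithmically many batches. We show that feasibility tests change this.

*The **key challenge** is that an arm needs to be examined closely only if all clearly better arms are infeasible.* Two simple strategies show the difficulty.

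A lazy strategy examines only the most promising remaining arm. It wastes few samples, but it can need a batch for each of the $K$ arms.

An eager strategy examines all remaining arms at increasing precision. It needs few batches. However, while the feasibility of the optimal arm is in doubt, it keeps testing every inferior arm, which can multiply the cost by $K$.

The table gives the best possible compromise. Here $n$ bounds $K$, $N$ and the cost of settling any one arm. The last column is for fixed $r$ and ignores logarithmic factors.

| Constraints per arm | Batches for overhead $\rho$ | Overhead with $r$ batches |
|---|---|---|
| none (known) | $\Theta(\log n/\log\rho)$ | $n^{\Theta(1/r)}$ |
| one | $\Theta((\log n/\log\rho)^2)$ | $n^{\alpha_r}$, $\ \alpha_r\sim r^{-1/2}$ |
| up to $n$ | $\Theta((\log n/\log\rho)^3)$ | $n^{\Theta(r^{-1/3})}$ |

Our **main contributions** are:

*1. Lower bounds.* We show that constraints can force an algorithm to solve a new multi-batch problem each time it raises its budget. With many constraints, each step of that problem is itself a multi-batch problem. This gives the square and the cube.

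*2. Algorithm and upper bounds.* We give the $k$-th undecided constraint of the $j$-th most promising arm a share of the batch proportional to $1/(jk)$. This matches both lower bounds. For one constraint it matches the exponent for every $r$, and also the leading constant of the batch complexity.

### Related Work

Katz-Samuels and Scott (2019) study feasible BAI when all attributes are observed together. Cai and Kandasamy (2025) separate the tests, and they distinguish the cost of verifying an answer from the cost of exploring for it. Mukherjee and Moharir (2026) treat a fixed-budget variant. Deciding whether one arm violates some constraint is the 1-identification problem, which Li and Cheung (2026) solve up to logarithms. We use their complexity term. All of these works are sequential.

For unconstrained BAI, the first row of the table comes from geometric elimination (Hillel et al. 2013) and the lower bound of Tao, Zhang and Zhou (2019). Agarwal et al. (2017) study known gaps, and Jin, Zhang and Zhou (2025) give instance-sensitive batch bounds. Three batches suffice when $\delta\to0$ on a fixed instance (Jin et al. 2023). Our bounds concern the exploration cost that this limit hides.

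The closest work is Tuynman and Degenne (2025), who ask how many batches a general pure exploration problem needs to approach its sequential complexity. They prove lower bounds logarithmic in the characteristic time $T^\star$. Under a regularity assumption, they attain $O(\log T^\star)$ batches with an additive sample cost of order $KT^\star\log T^\star$. Our results show that logarithmically many batches and polylogarithmic overhead cannot in general be had together. We know of no earlier superlogarithmic lower bound of this kind.

We borrow several ideas:

- Geometrically thinning decoys, induction along harder and harder instances, and changes of measure for rare events appear in Tao, Zhang and Zhou (2019).
- Allocation by inverse rank appears in Audibert, Bubeck and Munos (2010) and Abbasi-Yadkori et al. (2018).
- Searching random subsets of all sizes appears in Katz-Samuels and Jamieson (2020).

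## 2 PROBLEM SETUP

An instance $\nu$ has $K$ arms. A sample of test $\ell\in\{0\}\cup[N]$ of arm $i$ is an independent draw from $\mathcal N(\mu_{i,\ell},1)$, where $\mu_{i,\ell}\in(0,1)$. Test $0$ measures performance. Constraint $\ell\in[N]$ has *margin* $x_{i,\ell}=\mu_{i,\ell}-\frac12\ne0$ and is *violated* if its margin is positive.

An arm is feasible if it violates no constraint. The answer $i^\star$ is the feasible arm of largest performance, assumed unique, or $K+1$ if no arm is feasible. Other ties are allowed.

In each *batch*, the algorithm requests a number of samples from each test and then sees them all. Requests and batch sizes may depend on earlier batches and on private randomness. Let $\tau$ be the total number of samples. An algorithm is $\delta$-correct on a class if, on each instance in it, it stops and returns $i^\star$ with probability at least $1-\delta$.

Throughout, $\delta\le0.1$, logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

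## 3 LOWER BOUND

We begin with an informal example. Take $N=1$ and $K\ge M\gg1$, and split the arms into a high-performance half and a low-performance half. The upper half is plainly infeasible, except for one arm with margin $\pm M^{-1/2}$. All margins in the lower half have size $M^{-1/2}$.

If the exceptional arm is feasible, about $K$ samples suffice. Otherwise about $KM$ are needed. A first batch much smaller than $KM$ cannot tell which case holds, so a second and final batch must prepare for the expensive one. Two batches are therefore hardly better than one.

**The benchmark.** Let $\phi_i=(\mu_{i^\star,0}-\mu_{i,0})^{-2}$ if $i^\star\le K$ and $\mu_{i,0}<\mu_{i^\star,0}$, and let $\phi_i=\infty$ otherwise. Write $x_{i,(1)}\ge x_{i,(2)}\ge\cdots$ for the positive margins of arm $i$. The cost of deciding its feasibility is

$$
\sigma_i=\begin{cases}\displaystyle\sum_{\ell=1}^N x_{i,\ell}^{-2}& \text{if } i\text{ is feasible},\\[2mm]
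\displaystyle\min_k\frac1k\sum_{\ell=1}^N\max\{x_{i,(k)},-x_{i,\ell}\}^{-2}&\text{otherwise}.\end{cases}
$$

Set $s_i=\sigma_i$ for $i=i^\star$, $s_i=\phi_i$ for the other feasible arms, and $s_i=\min\{\phi_i,\sigma_i\}$ for infeasible arms. Each $s_i$ is at least $1$. Our benchmark is

$$S(\nu)=\sum_{i=1}^K s_i .$$

For $N=1$, the complexity $\mathcal H$ of Cai and Kandasamy satisfies $S\le\mathcal H\le2S$. For general $N$, the following arm-by-arm version of Li and Cheung's lower bound shows that no sequential algorithm does much better than $S$.

**Proposition 1.** *Suppose an algorithm is $\delta$-correct on all instances. For every $\nu$, its expected sample size, averaged over independent uniform relabelings of each arm's constraints, is at least $S(\nu)/(C\log^2(2N))$.*

For $M\ge16$, let $\mathcal C(K,N,M)$ be the class of instances with $s_i\le M$ for all $i$. When $N=1$, this says that the relevant gaps are at least $\Delta=M^{-1/2}$. An algorithm has **overhead** $\rho\ge1$ on the class if it is $\delta$-correct there and $\mathbb E_\nu\tau\le\rho S(\nu)$ for every $\nu$ in it. The algorithm may know $K,N,M$.

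**The optimal schedule for one constraint.** Fix $c>1$. For $t=0,1,\dots$, define

$$
\begin{aligned}
E_t(y)&=\frac yK\prod_{u=1}^t\max\Big\{1,\frac{B_u}y\Big\},\\
S_t&=\min\big\{y\in[K,KM]:E_t(y)\le\min\{y,M\}\big\},\\
B_{t+1}&=cS_t .
\end{aligned}\tag{1}
$$

Stop at the first index $R(c)$ with $B_{R(c)}\ge KM$. Until then the set in (1) contains $KM$ and shrinks with $t$, so $K=S_0\le S_1\le\cdots$.

Informally, $E_t(y)$ is the number of samples that budgets $B_1,\dots,B_t$ can concentrate on a hidden arm in an instance of complexity $y$. Thus $S_t$ is the least complexity that can remain unsolved after $t$ batches. Put

$$c_r=\inf\{c>1:R(c)\le r\}.$$

Since $R(M)=1$, we have $c_r\le M$.

**Lemma 2.** *Let $\Lambda=\log M$, $\kappa=\log\min\{K,M\}$ and $W=\kappa(2\Lambda-\kappa)$. Then*

$$\frac{W}{\log^2c}\le R(c)\le\frac W{\log^2c}+\frac{2\Lambda}{\log c}+1 .$$

*If $K\ge M$, then $c_r=M^{\alpha_r}$, where $\alpha_r$ depends only on $r$. We have $\alpha_1=\alpha_2=1$, $\alpha_3=\frac23$, $\alpha_4=\frac47$, and $\frac1{\sqrt r}\le\alpha_r\le\frac1{\sqrt r-1}$ for $r\ge2$.*

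**Theorem 3 (one constraint).** *Let $K>r\ge1$. Every algorithm with overhead $\rho<c_r/(Cr^{16})$ on $\mathcal C(K,1,M)$ uses more than $r$ batches with probability at least $1/2$ on some instance of the class.*

**Theorem 4 (many constraints).** *Let $n\ge16$ and $\log^Cn\le\rho\le n$. There are $K,N\le n$ such that every algorithm with overhead $\rho$ on $\mathcal C(K,N,n)$ uses at least $C^{-1}(\log n/\log\rho)^3$ batches with probability at least $1/2$ on some instance of the class.*

Both theorems also bound the expected number of batches. The proofs arrange independent blocks of arms in decreasing order of performance. Block $t$ may hide a feasible arm that $t$ batches cannot detect. While that possibility remains, the lower blocks may be irrelevant, so the algorithm cannot afford a large batch. Full proofs are in the Appendix.

## 4 ALGORITHM AND UPPER BOUND

The algorithm keeps an interval $[\underline\mu_{i,\ell},\overline\mu_{i,\ell}]$ for each mean, initially $[0,1]$. An arm is *alive* unless one of its constraints has $\underline\mu_{i,\ell}>\frac12$. A constraint is *pending* unless $\overline\mu_{i,\ell}<\frac12$.

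Given budgets $1\le B_1\le\dots\le B_r$, let $L_0=128\log(2rK(N+1)B_r/\delta)$. Giving a test *effort* $e\ge1$ means taking $\lceil L_0e\rceil$ fresh samples, with average $\widehat\mu$, and setting

$$\underline\mu\leftarrow\max\Big\{\underline\mu,\ \widehat\mu-\frac1{8\sqrt e}\Big\},\qquad \overline\mu\leftarrow\min\Big\{\overline\mu,\ \widehat\mu+\frac1{8\sqrt e}\Big\}.$$

An effort below $1$ means taking no samples.

> **Algorithm 1.** Order each arm's constraints uniformly at random, once. For $t=1,\dots,r$:
>
> 1. Rank the alive arms by decreasing $\overline\mu_{i,0}$.
> 2. In one batch, for every $j$ and $k$, give effort $2B_t/j$ to the performance test of the arm of rank $j$, and effort $2B_t/(jk)$ to its $k$-th pending constraint.
> 3. If no arm is alive, return $K+1$.
> 4. If an alive arm $i$ has no pending constraint and $\underline\mu_{i,0}>\overline\mu_{i',0}$ for all other alive arms $i'$, return $i$.
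>
> If the loop ends, return any answer.

### Upper bound

**Theorem 5.** *With suitable budgets, Algorithm 1 has the following guarantees.*

*(a) For every $r\ge1$, it has overhead at most $C\,r\,c_r\log^2(rKM/\delta)$ on $\mathcal C(K,1,M)$ and never uses more than $r$ batches.*

*(b) If $K,N,M\le n$ and $\log^C(n/\delta)\le\rho\le n$, it has overhead $\rho$ on $\mathcal C(K,N,M)$ and never uses more than $C(\log n/\log\rho)^3$ batches.*

**Corollary 6.**

*(a) Let $N=1$, fix $r$, and let $K\ge\max\{M,r+1\}$. The optimal overhead with $r$ batches is $M^{\alpha_r}$, up to a factor $O(\log^2(KM/\delta))$.*

*(b) Let $N=1$, $\log\log(KM/\delta)=o(\log\rho)$ and $\log\rho=o(\log\min\{K,M\})$. The least number of batches that permits overhead $\rho$ is $(1+o(1))\,W/\log^2\rho$.*

*(c) Let $\log^C(n/\delta)\le\rho\le n$. In the worst case over $K,M\le n$, the least number of batches that permits overhead $\rho$ is $\Theta((\log n/\log\rho)^2)$ for $N=1$. In the worst case over $K,N,M\le n$, it is $\Theta((\log n/\log\rho)^3)$.*

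The results for $N=1$ also hold when one pull returns independent samples of both tests, because this changes sample counts by at most a factor of two.

**Proof sketch of Theorem 5.** Fix a level slightly below $\mu_{i^\star,0}$. The alive arms whose upper bounds reach this level form a prefix of the ranking. The algorithm does not know the length $j$ of this prefix, but it gives each arm in it effort at least $2B_t/j$. The costs $s_i$ sum to $S$, so with one constraint the prefix shrinks by a factor of about $B_t/S$ per batch. This yields recursion (1).

With many constraints, the same argument applies inside each arm, to the prefix of constraints that ends at a suitable violated one. The three logarithms count budget increases, reductions of the arm prefix, and reductions of the constraint prefixes.

## 5 CONCLUSION

One feasibility test squares the batch complexity of nearly sample-optimal BAI, and many tests cube it. For one test, recursion (1) gives the optimal budget schedule up to the factors in Theorems 3 and 5. We have not determined the trade-off at constant overhead. For many tests, the leading constant and the separate dependence on $K$, $N$ and $M$ also remain open.

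# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $\sigma_i,\ \phi_i$ | cost of deciding feasibility; cost of elimination by performance |
| $s_i,\ S$ | cost of arm $i$; total cost |
| $M$ | upper bound on every $s_i$ |
| $\rho,\ r$ | overhead; number of batches |
| $E_t,S_t,B_t,R(c),c_r$ | quantities defined by recursion (1) |
| $\mathrm{TV}$ | total variation distance |

We often halt a procedure after it makes a request but before it receives the samples. A random variable is *determined by $m$ samples* of a set of tests if its value is known when the run is halted at the first request that would take those tests beyond $m$ samples in total. The change-of-measure tools, Lemmas 10 and 11, are proved in Appendix D.

## B Proof of the lower bounds

### B.1 Stacking blocks of arms

Fix $r\ge1$ and put $\eta=1/(10(r+3)^2)$. A *block* is a pair $(G^+,G^-)$ of distributions for the constraint margins of $J$ arms.

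A draw is *good for $H$* if $\sum_i\sigma_i\le H$, every $\sigma_i\le M$, and the number of feasible arms is zero for $G^+$ and one for $G^-$. The block *has cost $H$* if a draw from either distribution is good for $H$ with probability at least $1-\eta$.

The block *resists* $(b_1,\dots,b_t)$ if the following holds. Any procedure that uses at most $t$ batches, and has always taken at most $b_u$ samples by the end of batch $u$, has output laws under $G^+$ and $G^-$ within TV distance $\eta$.

**Lemma 7.** *Let $K\ge(r+1)J$. Suppose that, for $t=0,\dots,r$, block $t$ has cost $H_t$ and resists $(b_1,\dots,b_t)$, and that*

$$b_{t+1}\ge\frac\rho\eta\Big(\sum_{u=0}^tH_u+K(r+3)^2\Big)\qquad(0\le t<r).\tag{2}$$

*Then every algorithm with overhead $\rho$ on $\mathcal C(K,N,M)$ uses more than $r$ batches with probability at least $1/2$ on some instance of the class.*

*Proof.* Give the arms of block $t$ performance $(r+2-t)/(r+3)$. Give any leftover arms performance $1/(r+3)$ and all margins $1/4$. Under $\mathbb P$, draw the blocks independently from their $G^+$ distributions. Under $\mathbb P_t$, draw block $t$ from $G^-$ instead. Under each law, all draws are good with probability at least $1-(r+1)\eta$, and the instance is then in the class.

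On a good draw from $\mathbb P_t$, the optimal arm lies in block $t$. Arms in blocks $0,\dots,t$ have $s_i\le\sigma_i$, and the other arms have $s_i\le(r+3)^2$. By (2) and Markov's inequality,

$$\mathbb P_t(\tau>b_{t+1})\le(r+2)\eta .$$

Let $F_{t+1}$ be the event that $t+1$ is the first index $u$ at which the requests of batches $1,\dots,u$ total more than $b_u$. This event is decided by a $t$-batch procedure that respects $b_1,\dots,b_t$. That procedure can simulate every test other than the constraints of block $t$. Hence

$$\mathbb P(F_{t+1})\le\mathbb P_t(F_{t+1})+\eta\le(r+3)\eta .$$

Let $D$ be the event that the algorithm respects all budgets and returns $K+1$ within $r$ batches. This answer is wrong on good draws from $\mathbb P_r$, so

$$\mathbb P(D)\le\mathbb P_r(D)+\eta\le\delta+(r+2)\eta .$$

Under $\mathbb P$, the probability of returning any other answer is at most $\delta+(r+1)\eta$. Altogether, the $\mathbb P$-probability of a bad draw or of stopping within $r$ batches is at most

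$$2\delta+(r^2+6r+4)\eta\le0.3 .$$

Some good draw therefore has the required property. ∎

### B.2 Proof of Theorem 3

Put $c=\rho\eta^{-8}$. The hypothesis gives $c<c_r$, so $R(c)>r$ and (1) defines $S_0,\dots,S_r$. Set

$$J=\lfloor K/(r+1)\rfloor,\qquad L=\eta^{-2},\qquad b_u=\eta^5B_u .$$

**Construction of block $t$.** Write $y=S_t$ and $E_u=E_u(y)$. By (1),

$$1\le E_0\le\dots\le E_t\le\min\{y,M\},\qquad E_u/E_{u-1}\ge B_u/y .$$

Let $\varepsilon_u=\min\{1/4,E_u^{-1/2}\}$. Each arm independently receives margin $\varepsilon_u$ with probability $w_u$. Here $w_u=E_0/((r+1)E_u)$ for $1\le u\le t$, and $w_0\ge1/(r+1)$ is the remaining mass. Then one uniformly chosen *planted* arm has its margin replaced by $+\varepsilon_t$ in $G^+$ and by $-\varepsilon_t$ in $G^-$.

Since $E_0=y/K$ and $J\ge K/(2(r+1))$,

$$Jw_u\ge\frac{y}{2(r+1)^2E_u}\qquad(0\le u\le t).\tag{3}$$

**Cost.** We have $\varepsilon_u^{-2}\le\min\{16E_u,M\}$. Thus the mean of $\sum_i\sigma_i$ is at most $16E_t+32JE_0\le32y$. By Markov's inequality, the block has cost $H_t=32S_t/\eta$. The right side of (2) is at most

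$$33(r+1)\rho\eta^{-2}S_t\le\rho\eta^{-3}S_t=b_{t+1}.$$

**Resistance.** Take a procedure that respects $b_1,\dots,b_t$, and put $m_u=E_u/(4L)$. Say that an arm *overflows at $u$* if $u$ is the first batch by which more than $m_u$ samples of its constraint have been requested.

At most $b_u/m_u$ arms overflow at $u$. The requests of batch $u$ are fixed before its samples are seen, so overflow at $u$ is determined by $m_{u-1}$ samples of that arm. Also, $m_{u-1}(\varepsilon_{u-1}-\varepsilon_t)^2\le1/L$.

Apply Lemma 11 with $x=\varepsilon_t$ and $x'=\varepsilon_{u-1}$, and then use (3). Under $G^+$, the planted arm overflows at $u$ with probability at most

$$5\Big(\frac{b_u}{Jw_{u-1}m_u}+e^{-L}\Big)\le40(r+1)^2\eta^3\,\frac{B_uE_{u-1}}{yE_u}+5\eta^2\le40(r+1)^2\eta^3+5\eta^2 .$$

The sum over $u\le t$ is at most $\eta/2$.

Now condition on the planted position and the other margins, and halt the run when the planted arm overflows. The halted run takes at most $m_t$ samples from that arm. By Lemma 10(a), changing the sign of its margin moves the law of the halted run by at most $\sqrt{m_t\varepsilon_t^2}\le\eta/2$ in TV distance. By Lemma 10(b), the block resists $(b_1,\dots,b_t)$. Lemma 7 completes the proof. ∎

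### B.3 Proof of Theorem 4

Set

$$Q=\lceil\rho^2\rceil,\qquad\lambda=Q^5,\qquad q=\Big\lfloor\frac{\log n}{3\log\lambda}\Big\rfloor-1 .$$

If $q<1$, then $\log n/\log\rho=O(1)$, and it suffices to force one batch. The two instances with $K=N=1$ and margins $\pm1/4$ do so with probability at least $0.8$.

Otherwise take

$$r=q^3,\qquad J=\lambda^q,\qquad N=\lambda^{2q+2},\qquad K=(r+1)J .$$

We will force more than $r=\Omega((\log n/\log\rho)^3)$ batches. Since $\eta^{-1}=O(\log^6n)$ and $\rho\ge\log^Cn$, we have

$$Q\ge\rho\eta^{-2},\qquad 52(q+2)^2/Q\le\eta,\qquad ne^{-Q}\le1/Q.\tag{4}$$

**Types of arms.** Fix a scale $\beta\in[16,16\lambda^q]$, and put $\varepsilon_k=(\beta\lambda^k)^{-1/2}$ for $0\le k\le q+1$. Let $p_k=\lambda^{-k}$ for $1\le k\le q+1$, and let $p_0\ge1/2$ be the remaining mass.

- An arm of *type $\infty$* has independent margins, each equal to $-\varepsilon_k$ with probability $p_k$. It is feasible.
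- An arm of *type $a\in[q]$* is obtained from type $\infty$ by changing the sign of each margin $-\varepsilon_{q+1}$ independently with probability $\lambda^{-a}$.

In type $a$, each constraint is violated with probability $\pi_a=\lambda^{-q-1-a}$. For $0\le a\le q$, put $A_a=Q^3\beta\lambda^{q+1+a}$.

The next lemma says that telling type $a$ from type $\infty$ takes more than $q$ batches, even with considerably more samples than a sequential test would need.

**Lemma 8.** *Let $a\in[q]$. Suppose a procedure on one arm takes at most $A_{a-1}$ samples fully adaptively and then runs $q$ batches, with at most $A_a$ samples overall. Its output laws under types $a$ and $\infty$ are within TV distance $\xi=50(q+1)/Q$.*

*Proof.* Work under type $a$. Call the adaptive part stage $0$ and the batches stages $1,\dots,q$. Put $m_k=\beta\lambda^k/(4Q)$. A constraint *overflows at $k$* if $k$ is the first stage by which more than $m_k$ of its samples have been requested. Note that

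$$m_k(\varepsilon_k+\varepsilon_{q+1})^2\le1/Q,\qquad\pi_aA_a=Q^3\beta .$$

For $k\ge1$, overflow at $k$ is determined by $m_{k-1}$ samples of the constraint, and at most $A_a/m_k$ constraints overflow at $k$. Apply Lemma 11 with $L=Q$, $x=\varepsilon_{q+1}$ and $x'=-\varepsilon_{k-1}$. The expected number of *violated* constraints that overflow at $k$ is at most

$$5\pi_a\Big(\frac{A_a}{p_{k-1}m_k}+Ne^{-Q}\Big)\le5\Big(\frac{8Q^4}\lambda+\frac1Q\Big)=\frac{45}Q .$$

Overflow at $0$ is determined by $m_0$ samples, and at most $A_{a-1}/m_0$ constraints overflow at $0$. Since $\pi_aA_{a-1}/(p_0m_0)\le8Q^4/\lambda$, taking $x'=-\varepsilon_0$ gives the same bound. So some violated constraint overflows with probability at most $45(q+1)/Q$.

Halt the run when that happens. Let $N_\ell$ be the number of samples of constraint $\ell$ in the unhalted run, and let $Y_\ell=\min\{1,N_\ell/m_0\}$. The halted run takes at most $\min\{N_\ell,m_q\}\le m_qY_\ell$ samples from a violated constraint $\ell$.

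Each $Y_\ell$ is determined by $m_0$ samples of $\ell$, and $\sum_\ell Y_\ell\le A_a/m_0$. By Lemma 11 again, the expected number of samples from violated constraints in the halted run is at most

$$5m_q\pi_a\Big(\frac{A_a}{p_0m_0}+Ne^{-Q}\Big)\le45Q^4m_q .$$

Couple the two types by undoing the sign changes, and use the same set of constraints for halting in both runs. Apply Lemma 10(a) to each coupled pair, and then Jensen's inequality. The average TV distance between the halted runs is at most

$$\big(45Q^4m_q\varepsilon_{q+1}^2\big)^{1/2}=\Big(\frac{45Q^3}{4\lambda}\Big)^{1/2}\le\frac4Q .$$

Lemma 10(b) finishes the proof. ∎

**The block at scale $\beta$.** Let $w_a=\lambda^{1-a}/2$ for $2\le a\le q$, and let $w_1$ be the remaining mass. Thus $\lambda^{1-a}/2\le w_a\le\lambda^{1-a}$ for all $a\in[q]$. Draw $J$ arms independently, each of type $a$ with probability $w_a$. Then replace a uniformly chosen planted arm by a fresh arm, of type $q$ in $G^+$ and of type $\infty$ in $G^-$.

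**Lemma 9.** *With $M=n$, this block has cost $H=QN\beta$. Suppose a procedure takes at most $QH/\lambda$ samples fully adaptively and then runs $q^2$ batches, with at most $QH$ samples overall. Its output laws under $G^+$ and $G^-$ are within TV distance $\eta$.*

*Proof.* We first bound the cost. For an arm of any type, $X_i=\sum_\ell x_{i,\ell}^{-2}$ has mean at most $(q+2)N\beta$.

Since $N\pi_a\ge\lambda$, a Chernoff bound shows that, except with probability $Je^{-\lambda/8}\le1/Q$, every arm of finite type $a$ violates at least $N\pi_a/2$ constraints. Such an arm has $\sigma_i\le2X_i/(N\pi_a)$, and this bound has mean at most $2(q+2)\beta\lambda^{q+1+a}$. An arm of type $\infty$ has $\sigma_i=X_i$.

The sum of these bounds over the block has mean at most

$$2q(q+2)N\beta+(q+2)N\beta\le3q(q+2)N\beta .$$

Also, $H\le16Q\lambda^{3q+2}\le\lambda^{3q+3}\le n$. Markov's inequality and (4) show that the block has cost $H$.

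For the second claim, let $\mathbb P^a$ be the law in which the planted arm has type $a$. Call the adaptive part period $0$, and divide the batches into periods $1,\dots,q$ of $q$ batches each. Let $F_a$ be the event that $a$ is the first period by which more than $A_a$ samples of the planted arm have been requested.

The law $\mathbb P^a$ is the average over positions $j$ of the unplanted law conditioned on arm $j$ having type $a$. At most $QH/A_a$ arms receive more than $A_a$ samples. Therefore

$$\mathbb P^a(F_a)\le\frac{QH}{Jw_aA_a}\le\frac2Q\quad(a\ge1),\qquad\mathbb P^1(F_0)\le\frac{QH/\lambda}{Jw_1A_0}\le\frac2Q .$$

Halt the run at the first request that causes one of these events, and simulate the other arms internally. For $a\ge1$, the event $F_a$ is then decided by a procedure covered by Lemma 8. Indeed, the periods before $a$ take at most $A_{a-1}$ samples from the planted arm. Period $a$ has $q$ batches and keeps the total at most $A_a$. The event $F_0$ is covered by the case $a=1$. Hence

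$$\mathbb P^\infty(F_a)\le2/Q+\xi\qquad(0\le a\le q).$$

Lemma 8 with $a=q$ also applies to the whole halted run. By Lemma 10(b) and (4), the TV distance is at most

$$(q+1)(2/Q+\xi)+\xi\le52(q+2)^2/Q\le\eta.\qquad∎$$

**Completing the proof.** For $t=0,\dots,r$, let block $t$ have scale $\beta_t=16\lambda^{\lfloor t/q^2\rfloor}$. Put $H_t=QN\beta_t$ and $b_{t+1}=QH_t$.

Among batches $1,\dots,t$, the first $q^2\lfloor t/q^2\rfloor$ have budgets at most $QH_t/\lambda$. Fewer than $q^2$ batches remain, and their budgets equal $QH_t$. By Lemma 9, block $t$ resists $(b_1,\dots,b_t)$.

Finally, $K,N\le H_t\le n$. The right side of (2) is thus at most $\rho\eta^{-2}H_t$, which is at most $b_{t+1}$ by (4). Lemma 7 proves Theorem 4. ∎

### B.4 Proof of Proposition 1

The exchange argument below follows the idea of Li and Cheung (2026).

We may assume that the algorithm takes one sample at a time, relabels each arm's constraints at random before it starts, and has $\mathbb E_\nu\tau<\infty$. Fix an arm $i$ and drop its index. Let $N_\ell$ count the samples of its test $\ell$, and put $t_\ell=\mathbb EN_\ell$ and $T=\sum_{\ell\ge0}t_\ell$. It suffices to prove $s_i\le CT\log^2(2N)$.

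Instances with different answers have output laws at TV distance at least $0.8$. Any ties in the alternatives below can be broken by arbitrarily small perturbations, whose contribution to Lemma 10(a) tends to zero.

*Feasible arms.* If $i=i^\star$, changing the sign of $x_\ell$ changes the answer. Lemma 10(a) then gives $t_\ell x_\ell^2\ge0.64$ for each $\ell\in[N]$. For any other feasible arm, raising its performance just above $\mu_{i^\star,0}$ gives $t_0\ge\phi_i$.

*Infeasible arms.* For violated $\ell$, put $a_\ell=\mathbb E\min\{1,N_\ell x_\ell^2\}$, and let $A=t_0/\phi_i+\sum a_\ell$. Make $i$ optimal by changing the signs of its positive margins and, if necessary, raising its performance just above $\mu_{i^\star,0}$. Halt before any violated $\ell$ exceeds $x_\ell^{-2}$ samples. Halting has probability at most $A$ under $\nu$. Lemma 10(a) and (b) give $0.8\le A+\sqrt A$, so $A\ge1/4$.

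If $t_0/\phi_i\ge1/12$, we are done. Otherwise $\sum a_\ell\ge1/6$. Constraints with $x_\ell^2<1/(12T)$ contribute at most $1/12$ to this sum. So for some $k$, the constraint $\ell$ with the $k$-th largest margin $\gamma>0$ satisfies

$$\gamma^{-2}\le12T,\qquad a_\ell\ge\frac1{12k(1+\log N)} .$$

Take a constraint $\ell'$ outside the top $k$. Put

$$d=2\max\{\gamma,-x_{\ell'}\},\qquad L=\log(120N^2),\qquad m=\lceil1/(Ld^2)\rceil\le\gamma^{-2}.$$

Let $mY$ and $mY'$ count how many of the first $m$ requests to the pair $\{\ell,\ell'\}$ go to $\ell$ and to $\ell'$. Both are determined by $m-1$ samples of the pair. Exchanging the two margins changes each by at most $d$, and by symmetry it exchanges the means of $Y$ and $Y'$. So Lemma 10(c) gives

$$a_\ell\le\mathbb E(Y+Y')\le6\,\mathbb EY'+5e^{-L}\le6\,\mathbb EY'+a_\ell/2 .$$

Thus $t_{\ell'}\ge m\,\mathbb EY'\ge a_\ell/(12Ld^2)$. Summing over $\ell'$ yields

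$$\sigma_i\le\gamma^{-2}+\frac{48LT}{ka_\ell}\le CT\log^2(2N).\qquad∎$$

## C Proof of the upper bound

### C.1 Proof of correctness

Conditionally on the past, an average taken at effort $e$ is off by more than $1/(8\sqrt e)$ with probability at most $2e^{-L_0/128}$. Call a run *clean* if this never happens. By a union bound, a run is clean with probability at least $1-\delta/B_r$.

On a clean run, every interval contains its mean, so any answer returned in step 3 or 4 is correct. We show below that clean runs do return in one of these steps. After effort $e\ge1$, both endpoints are within $1/(4\sqrt e)$ of the mean. In particular, effort at least $x_{i,\ell}^{-2}$ decides constraint $\ell$.

### C.2 Upper bound on the sample complexity

Batch $t$ takes at most $\Gamma B_t$ samples, where $\Gamma=4L_0(1+\log K)(2+\log N)$. Runs that are not clean therefore contribute at most $r\Gamma$ to $\mathbb E\tau$. It remains to bound the budgets reached on clean runs.

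We first assign each arm a cost $z_i$ that depends only on the instance and the random orders.

- If $i\ne i^\star$ and $s_i=\phi_i$, let $z_i=\phi_i$.
- If $i=i^\star$, let $W_i=[N]$, $p_\ell=x_{i,\ell}^{-2}$ and $z_i=\sum_{\ell\in W_i}p_\ell$.
- Otherwise, let $k$ attain the minimum in $\sigma_i$. Put $\gamma=x_{i,(k)}$ and $p_\ell=\max\{\gamma,-x_{i,\ell}\}^{-2}$. Let $W_i$ be the shortest prefix of the random order that contains one of the top $k$ constraints, and let $z_i=\sum_{\ell\in W_i}p_\ell$.

In the last case, a constraint outside the top $k$ lies in $W_i$ with probability $1/(k+1)$. So $\mathbb Ez_i\le\sigma_i$, and also $z_i\le N\gamma^{-2}\le N\sigma_i$. Therefore $z=\sum_iz_i$ satisfies

$$K\le z\le KNM,\qquad\mathbb Ez\le S .$$

When $N=1$, we have $z_i=s_i$.

Let $z_{\max}=\max_iz_i$ and $v=\mu_{i^\star,0}-1/(2\sqrt{z_{\max}})$, with $v=-\infty$ if $i^\star=K+1$. Call an arm *open* if it is alive and $\overline\mu_{i,0}\ge v$. Three facts hold on clean runs.

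**(F1)** The open arms form a prefix of the ranking, and this set only shrinks. It contains $i^\star$ if $i^\star\le K$.

**(F2)** An arm of the first kind is not open after performance effort at least $z_i$. Its upper bound is then at most $\mu_{i^\star,0}-\frac34z_i^{-1/2}<v$.

**(F3)** The algorithm stops once no arm other than $i^\star$ is open and $i^\star$, if it is an arm, has no pending constraint and has had performance effort at least $z_{\max}$. The lower bound of $i^\star$ then exceeds $v$.

**Proof of Theorem 5(a).** Choose $c\le2c_r$ with $R(c)\le r$, and use the budgets $B_1,\dots,B_{R(c)}$ from (1). Let $j_t$ be the number of open arms before batch $t$, and let

$$e_t=\max_{u\le t}\,2B_u/j_u\ \ge\ B_t/K .$$

By (F1), an arm that is open before batch $t$ has had performance effort at least $e_t$ by the end of that batch. The same holds for its constraint, unless that was already decided.

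If $e_t\ge z_{\max}$, then (F2) and (F3) show that the algorithm stops. In particular, it stops by batch $R(c)$, because $B_{R(c)}\ge KM$.

Suppose that it continues after batch $t$. Then $e_t<z_{\max}\le\min\{S,M\}$, and every open arm other than $i^\star$ has $s_i>e_t$. Hence $j_{t+1}\le1+S/e_t\le2S/e_t$, which gives

$$e_{t+1}\ge e_t\max\{1,B_{t+1}/S\}.$$

If $B_t\ge S$, iterate this inequality from the first $u$ with $B_u\ge S$. We obtain $E_t(S)\le e_t<\min\{S,M\}$. If $B_t<S$, then $E_t(S)=S/K\le\min\{S,M\}$ directly. In both cases $S\ge S_t$, so $B_{t+1}\le cS$. Also $B_1=cK\le cS$.

Thus $\mathbb E\tau\le r\Gamma(cS+1)$. Since $B_{R(c)}\le2KM^2$, we have $\Gamma\le C\log^2(rKM/\delta)$. ∎

**Proof of Theorem 5(b).** Let $Q=\rho^{1/4}$. An *epoch* consists of $\lfloor\log_QN\rfloor+1$ batches, and a *phase* consists of $\lfloor\log_QK\rfloor+2$ epochs. Every batch of phase $p=0,1,\dots$ has budget $KQ^p$. The last phase is the first whose budget is at least $Q^2KNM$. The total number of batches is $r=O((\log n/\log\rho)^3)$.

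Consider an epoch with budget $B$ that begins with $j$ open arms, and put $b=2B/j$.

*Claim.* By the end of the epoch, every arm $i\ne i^\star$ with $z_i\le b/Q$ has ceased to be open. If $i^\star\le K$ and $z_{i^\star}\le b/Q$, then $i^\star$ has no pending constraint.

For arms of the first kind, this is (F2). For the others, suppose that the arm stays open and that $m\ge1$ constraints of $W_i$ are pending before a batch. They are the arm's first $m$ pending constraints, so each receives effort at least $b/m$. Take one with $p_\ell\le b/m$. There are two cases.

- If $x_{i,\ell}<0$ and $p_\ell=x_{i,\ell}^{-2}$, it stops being pending.
- Otherwise $p_\ell=\gamma^{-2}$. The last constraint of $W_i$ has margin at least $\gamma$, is pending, and also receives effort at least $\gamma^{-2}$. The arm would then cease to be alive, contrary to assumption.

So only constraints with $p_\ell>b/m$ remain pending in $W_i$. There are at most $z_im/b\le m/Q$ of them, and hence none after a whole epoch. This proves the claim for $i^\star$. For an infeasible arm it is a contradiction, since a violated constraint is always pending. The claim follows.

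Now take a phase with $B\ge Q^2z$. Suppose an epoch begins with $j'\ge1$ open arms other than $i^\star$, so that $j\le2j'$. Those that remain open have

$$z_i>\frac{2B}{jQ}\ge\frac{Qz}{j'},$$

so at most $j'/Q$ remain. After $\lfloor\log_QK\rfloor+1$ epochs, none remain. If $i^\star\le K$, the last epoch has $b=2B\ge Qz$. The claim and (F3) show that the algorithm stops.

Such a phase exists because $z\le KNM$. The first one has budget at most $Q^3z$. Therefore

$$\mathbb E\tau\le r\Gamma(Q^3S+1)\le\rho S,$$

because $r\Gamma=O(\log^6(n/\delta))$ and $Q=\rho^{1/4}$. ∎

### C.3 Proof of Corollary 6

Part (a) combines Lemma 2 with Theorems 3 and 5(a).

For part (b), and for $N=1$ in part (c), Lemma 2 shows that only $r\le(\Lambda+1)^2$ matters. In this range, the factors in Theorems 3 and 5(a) that separate the overhead from $c_r$ are at most a fixed power of $\log(KM/\delta)$. They are $\rho^{o(1)}$ in (b) and at most $\sqrt\rho$ in (c).

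Now apply Lemma 2, with $\log c=(1+o(1))\log\rho$ in (b) and $\log c=\Theta(\log\rho)$ in (c). In (b), the last two terms of its upper bound are negligible because $W\ge\kappa\Lambda$. For the lower bound in (c), take $K=M=n$. The hypotheses imply $K>r$ in both lower bounds.

The remaining statement of (c) is Theorem 4 together with Theorem 5(b). ∎

## D Some useful results

### D.1 Proof of Lemma 2

Put $g=\log c$, $h_t=\log(S_t/K)$ and $\psi(h)=\min\{\kappa,\Lambda-h\}$. Then $\int_0^\Lambda\psi=W/2$. Recursion (1) becomes

$$h_t=\min\Big\{h\in[0,\Lambda]:\sum_{u<t}(h_u+g-h)_+\le\psi(h)\Big\},$$

and $R=R(c)$ is the first index with $h_{R-1}+g\ge\Lambda$. Define

$$f_k(h)=\sum_{u<k}\mathbf 1\{h\ge h_u\}\,(h_u+g-h)_+ .$$

For $k<R$, this is a sum of $k$ triangles of area $g^2/2$, all supported in $[0,\Lambda]$.

*Upper bound.* Fix $1\le k<R$ and $h\in[0,\Lambda]$, and let $t<k$ be the largest index with $h_t\le h$. The function $\sum_{u<t}(h_u+g-\cdot)_+$ is at most $\psi$ at $h_t$, and it has slope at most $-1$ while it is positive. The function $\psi$ is nonnegative and has slope at least $-1$. So the inequality persists at $h$. The term $u=t$ adds at most $g$, which gives $f_k\le\psi+g$. Integrating yields $kg^2/2\le W/2+\Lambda g$. This proves that $R$ is finite and satisfies the upper bound.

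*Lower bound.* If $g\ge\Lambda$, then $R=1\ge W/g^2$. Otherwise, each $h\in[0,\Lambda-g)$ satisfies $h_{t-1}\le h<h_t$ for some $t\le R-1$. Minimality of $h_t$ gives $f_{R-1}(h)>\psi(h)$. Since $\int_{\Lambda-g}^\Lambda\psi\le g^2/2$, we get $(R-1)g^2/2\ge W/2-g^2/2$.

*The case $K\ge M$.* Here $\psi(h)=\Lambda-h$, so $R$ depends only on $g/\Lambda$. The two bounds become $(\Lambda/g)^2\le R\le(\Lambda/g+1)^2$, which gives the bounds on $\alpha_r$.

Finally, rescale so that $\Lambda=1$, and let $g<1$. Then $h_0=h_1=0$ and $h_2=(2g-1)_+$. Also, $h_3=(3g-1)_+/2$ for $g\le\frac12$, and $h_3=(5g-2)/2$ for $\frac12\le g<\frac23$. Solving $h_{r-1}+g\ge1$ gives the listed values. ∎

### D.2 Change-of-measure lemmas

**Lemma 10.** *Run a procedure on two instances, with laws $\mathbb P$ and $\mathbb P'$. Suppose the means of test $j$ differ by $d_j$, and let $N_j$ count its samples.*

*(a) The TV distance between the runs is at most $\frac12\big(\sum_jd_j^2\,\mathbb EN_j\big)^{1/2}$.*

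*(b) For any halting rule, the TV distance between the outputs is at most the TV distance between the halted runs plus $\mathbb P(\text{halted})$.*

*(c) Suppose the instances differ only on a set $U$ of tests, by at most $d$ on each. Let $Y\in[0,1]$ be determined by $m$ samples of $U$, where $md^2\le1/L$ and $L>1$. Then $\mathbb EY\le5(\mathbb E'Y+e^{-L})$.*

*Proof.* The KL divergence between the runs is $\frac12\sum_jd_j^2\,\mathbb EN_j$ (see Kaufmann, Cappé and Garivier 2016). Pinsker's inequality gives (a).

For (b), every event $D$ satisfies

$$\mathbb P(D)-\mathbb P'(D)\le\mathbb P(D,\text{not halted})-\mathbb P'(D,\text{not halted})+\mathbb P(\text{halted}).$$

For (c), condition on the private randomness and on the sample streams outside $U$. The likelihood ratio $Z=d\mathbb P/d\mathbb P'$ of the halted run is a product of at most $m$ Gaussian factors. Under $\mathbb P'$, each factor has conditional $L$-th moment at most $e^{L(L-1)d^2/2}$. Hence $(\mathbb E'Z^L)^{1/L}\le e^{1/2}$. Hölder's inequality gives

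$$\mathbb EY\le e^{1/2}(\mathbb E'Y)^{1-1/L}\le e^{3/2}(\mathbb E'Y+e^{-L}),$$

and $e^{3/2}<5$. ∎

**Lemma 11.** *Suppose $J$ constraints have i.i.d. margins, which equal $x'$ with probability at least $w>0$. Let $Y_j\in[0,1]$ be determined by $m$ samples of constraint $j$, and suppose that $\sum_jY_j\le T$ always. Write $\mathbb E^{j\to x}$ for expectation when the margin of $j$ is replaced by $x$. If $L>1$ and $m(x-x')^2\le1/L$, then*

$$\sum_{j=1}^J\mathbb E^{j\to x}Y_j\le5\Big(\frac Tw+Je^{-L}\Big).$$

*Proof.* Apply Lemma 10(c) with the other margins fixed, and average over them. This gives $\mathbb E^{j\to x}Y_j\le5(\mathbb E^{j\to x'}Y_j+e^{-L})$. By independence, $w\,\mathbb E^{j\to x'}Y_j\le\mathbb EY_j$. Summing over $j$ proves the lemma. ∎
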